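# The Price of Dropout in Anchored Causal Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many samples are needed to learn a Gaussian causal graph when each entry is retained with probability $q$ and is otherwise replaced by zero. Consider $\lambda$-strongly faithful DAGs on $p$ nodes with fixed in-degree $d\ge2$, whose correlation matrix has smallest eigenvalue at least $1/\kappa$. The minimax sample size is of order
$$\frac{\log p}{\lambda^2\left(q^2/\kappa^2+\lambda^2q^{d+1}+q^{d+2}\right)}.$$
The first term in the denominator corresponds to pairwise moments and the last to test-wise deletion. The middle term comes from a new test, which verifies a conditional independence among $d+2$ variables without needing any sample that contains all of them. It follows that under heavy dropout, learning the whole graph can be strictly easier than testing one conditional independence. We also show that any regular estimator of a partial correlation that admits a Fisher-type transform is, at the null, no better than deleting the incomplete samples.

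## 1 Introduction

Causal structure is often learned from measurements that are cheap but incomplete. In single-cell RNA sequencing, an expressed gene is frequently recorded as zero, which is known as dropout. An experimenter can spend a budget either on more cells or on a lower dropout rate, and needs to know how one converts into the other.

Saeed, Belyaeva, Wang and Uhler [1] introduced the anchored causal model for this setting. They estimate the latent covariance matrix by the method of moments and prove that the resulting causal discovery procedure is consistent. From simulations they conclude that more cells are preferable to less dropout. Their theory does not give the exchange rate, and the two standard methods suggest very different ones. Moments need two genes to be retained together, which has probability $q^2$. Test-wise deletion [2, 3, 4] needs all $d+2$ genes of a test to be retained together, which has probability $q^{d+2}$.

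We ask what the true exchange rate is. Our contributions are:

- We find the minimax sample size jointly in $p$, $q$, the faithfulness margin $\lambda$ and the collinearity $\kappa$, up to constants depending only on $d$. It has three regimes, in which $q$ has exponent $2$, $d+1$ and $d+2$.
- We give one algorithm that attains all three rates without knowing $q$ or $\kappa$, and a closed-form test for the middle regime.
- We separate structure learning from conditional independence testing, and show what the variance-stabilizing transforms sought in [1] must cost.

## 2 Preliminaries and Related Work

Let $\mathcal G$ be a DAG on $[p]$, and let $Z\sim\mathcal N(\mu,\Sigma)$, with $\Sigma\succ0$, follow a linear structural equation model on $\mathcal G$. As in [1, Example 3.1], we observe $n$ independent copies ("cells") of
$$X_i=\xi_iZ_i,\qquad \xi_i\sim\mathrm{Bernoulli}(q),$$
where the $\xi_i$ are independent of each other and of $Z$. Since $Z_i\neq0$ almost surely, each cell reveals which coordinates were retained. The goal is the CPDAG, which represents the Markov equivalence class of $\mathcal G$.

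We write $\rho_{ij\cdot K}$ for a partial correlation and $\Sigma_T$ for a principal submatrix. For $\Sigma\succ0$ and symmetric $\Gamma$, the *relative error* is
$$\Delta(\Gamma;\Sigma)=\|\Sigma^{-1/2}\Gamma\Sigma^{-1/2}-I\|_{\rm op}.$$
It is the least $\delta$ with $(1-\delta)\Sigma\preceq\Gamma\preceq(1+\delta)\Sigma$. It does not increase on passing to principal submatrices or, when it is below one, to Schur complements.

With complete data, strong faithfulness makes the PC algorithm [5] uniformly consistent [6, 7]. Optimal sample sizes are known for equal error variances [8] and for polytrees [9], and can be free of the condition number [10, 11]. Gao, Wang and Aragam [12] show that learning a polyforest is as hard as conditional independence (CI) testing, provided the hard testing instances are strongly faithful. We borrow their device of stacking small hard instances.

With missing data, guarantees for estimators built from pairwise statistics depend on the conditioning of $\Sigma$ [13, 14]. The closest lower bound is due to Wang, Wang, Balakrishnan and Singh [15]. They show that a factor $q^{-2}$ is unavoidable for estimating one regression coefficient under a well-conditioned design, and their bound also has a term reflecting complete cases. For DAGs under dropout, [1] and [4] prove consistency. We know of no earlier minimax rate.

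It is classical that trees can be learned from pairs [16] and that decomposable scores involve only $d+1$ variables at a time [17]. For Gaussians, exact pairwise marginals determine everything. What matters here is which marginals determine the graph *stably*.

## 3 Minimax Anchored Causal Inference

We first define the model class, then give the algorithm and the lemmas behind it, and finally state the rates.

**Assumptions.** The class $\mathcal M(p,d,\lambda,\kappa)$, with $0<\lambda\le1$ and $1\le\kappa\le\infty$, consists of the models that satisfy the following.

- **(A1)** Every node of $\mathcal G$ has at most $d$ parents.
- **(A2)** $|\rho_{ij\cdot K}|\ge\lambda$ whenever $K$ does not d-separate $i$ and $j$.
- **(A3)** The correlation matrix of $Z$ has smallest eigenvalue at least $1/\kappa$.

**Example 3.1 (Co-regulated genes).** Let $Z_i=Z_k+\varepsilon e_i$ and $Z_j=Z_k+\varepsilon e_j$. Here $Z_k,e_i,e_j$ are standard normal, $(e_i,e_j)$ is independent of $Z_k$, and $\mathrm{corr}(e_i,e_j)=t=\rho_{ij\cdot k}$. At $t=0$, the moment estimator of $t$ has asymptotic variance at least $(1-q)^2q^{-2}\varepsilon^{-4}$ by Proposition 1 below, and deletion has variance $q^{-3}$. However,
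$$\mathrm{Var}(Z_i-Z_k)=\varepsilon^2,\qquad \mathrm{Var}(Z_i-Z_j)=2\varepsilon^2(1-t).$$
Each variance can be estimated to small relative error from the cells that retain the two genes involved. This gives an estimator of $t$ with variance $O(q^{-2})$ for every $\varepsilon$. ∎

The example suggests estimating each small marginal from its own cells and asking what these estimates jointly imply.

> **Algorithm 1**
>
> **Input:** the samples, $d$, $\lambda$ and an error probability $\gamma$. Put $\Lambda=\log(4p^{d+2}/\gamma)$.
>
> 1. For each nonempty $T$ with $|T|\le d+2$, let $N_T$ be the number of cells retaining all of $T$, and let $S_T$ be their unbiased sample covariance on $T$. Put $\delta_T=9\sqrt{\Lambda/(N_T-1)}$. Call $T$ *usable* if $N_T\ge2$ and $\delta_T\le1/3$.
> 2. For $|U|\le d+2$, let $\mathcal C_U$ be the set of symmetric matrices $\Gamma$ indexed by $U$ such that $(1-\delta_T)\Gamma_T\preceq S_T\preceq(1+\delta_T)\Gamma_T$ for all usable $T\subseteq U$.
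> 3. Start from the complete graph. For each pair $i,j$, go through the sets $K\subseteq[p]\setminus\{i,j\}$ with $|K|\le d$ in order of size. *Accept* $K$ if every $\Gamma\in\mathcal C_{K\cup\{i,j\}}$ is positive definite and has $|\rho_{ij\cdot K}(\Gamma)|<\lambda$. At the first accepted $K$, delete the edge and record $K$.
> 4. Orient the edges from the recorded sets as in the PC algorithm [5, 18].

In the next three lemmas, $U=K\cup\{i,j\}$, the matrix $\Sigma\succ0$ is indexed by $U$ and has $\rho_{ij\cdot K}(\Sigma)=0$, and $\Gamma$ is symmetric. They are proved in Appendix A.

**Lemma 1.**

(a) If $\Delta(\Gamma;\Sigma)<1$, then $\Gamma\succ0$ and $|\rho_{ij\cdot K}(\Gamma)|\le\Delta(\Gamma;\Sigma)$.

(b) If $\Sigma$ satisfies (A3) and $\Delta(\Gamma_T;\Sigma_T)\le\delta$ whenever $|T|=2$, then $\Delta(\Gamma;\Sigma)\le2|U|\kappa\delta$.

For $K\ne\emptyset$, define
$$\varphi(\Sigma)=\max_{l\in K}\ \min_{x\in\{i,j\}}\sqrt{1-\rho^2_{xl\cdot U\setminus\{x,l\}}}.$$

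**Lemma 2.** If $K\neq\emptyset$ and $\Delta(\Gamma_{U\setminus l};\Sigma_{U\setminus l})\le\delta$ for all $l\in U$, then $\Delta(\Gamma;\Sigma)\le9\delta/\varphi(\Sigma)$.

**Lemma 3.** Let $K\ne\emptyset$. Under (A3), $\varphi(\Sigma)\ge\kappa^{-1/2}$. If $\Sigma_{ij}\ne0$ and each $\rho_{xy\cdot U\setminus\{x,y\}}$ is either zero or at least $\lambda$ in absolute value, then $\varphi(\Sigma)\ge\lambda/2$.

The idea is geometric. After whitening, omitting one variable restricts a quadratic form to a hyperplane. A quadratic form that is small on three well-separated hyperplanes is small everywhere. The CI relation supplies two orthogonal hyperplanes, and strong faithfulness supplies a third.

Our main result is stated in terms of
$$\mathcal I=\lambda^2\left(\frac{q^2}{\kappa^{\min(d,2)}}+\lambda^2q^{d+1}+q^{d+2}\right).$$

**Theorem 1.** Let $d\ge1$, $p\ge d+2$, $0<q\le1$ and $0<\gamma\le1/4$.

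(a) There is an absolute constant $C$ such that, if $n\ge Cd^3\log(p/\gamma)/\mathcal I$, then Algorithm 1 returns the correct CPDAG with probability at least $1-\gamma$ for every model in $\mathcal M(p,d,\lambda,\kappa)$.

(b) There are $c_d,\lambda_d>0$ and $\kappa_d<\infty$, depending only on $d$, such that the following holds for $\lambda\le\lambda_d$ and $\kappa\ge\kappa_d$. Any estimator with the guarantee in (a) needs $n\ge c_d\log(p/\gamma)/\mathcal I$, even if $q$ and $\mu$ are known.

The proofs are in Appendices B and C. For $d\ge2$ the regimes are:

| Regime | Cells needed, divided by $\log(p/\gamma)$ | Marginals that suffice |
|---|---|---|
| $\kappa^2q^{d-1}(\lambda^2+q)\le1$ | $\kappa^2/(\lambda^2q^2)$ | pairs |
| larger $\kappa$, and $q\le\lambda^2$ | $1/(\lambda^4q^{d+1})$ | sets of size $d+1$ |
| larger $\kappa$, and $q\ge\lambda^2$ | $1/(\lambda^2q^{d+2})$ | sets of size $d+2$ |

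Up to constants, dividing $q$ by $r>1$ therefore multiplies the required number of cells by between $r^2$ and $r^{d+2}$. If cost is proportional to the number of retained entries, trading retention for cells loses a factor of order at least $r$.

The next proposition shows that the dependence of the moment estimator on collinearity is real.

**Proposition 1.** Let $\mu=0$ and $\rho_{ij\cdot K}=0$, and put $V_x=\mathrm{Var}(Z_x)/\mathrm{Var}(Z_x\mid Z_K)$. The estimator of $\rho_{ij\cdot K}$ in [1] has asymptotic variance at least $V_iV_j(1-q)^2/q^2$.

The hard models for $d\ge2$ have $V_iV_j\asymp\kappa^2$. Judged by asymptotic variance, both the moment estimator and deletion thus lose unbounded factors in the middle regime.

We now turn to a single test. Corollary 1 of [1] gives an analogue of Fisher's transform when the asymptotic variance of the estimator is a function $\tilde\tau(\rho_{ij\cdot K})$ of the partial correlation alone. For dropout, [1] obtains this only for $K=\emptyset$ and $\mu=0$.

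**Theorem 2.** Let $|K|=k$, and suppose that we observe $X_{K\cup\{i,j\}}$, where the latent Gaussian has an arbitrary positive definite covariance.

(a) For $\lambda\le1/2$, any test of $\rho_{ij\cdot K}=0$ against $|\rho_{ij\cdot K}|\ge\lambda$ with both error probabilities uniformly at most $1/4$ needs $n\ge1/(3\lambda^2q^{k+2})$.

(b) If a regular, asymptotically normal estimator of $\rho_{ij\cdot K}$ has asymptotic variance $\tilde\tau(\rho_{ij\cdot K})$, then $\tilde\tau(0)\ge q^{-(k+2)}$. Test-wise deletion attains equality.

Proposition 1 and Theorem 2 are proved in Appendix D. Combining the two theorems gives a separation.

**Corollary 1.** Fix $p,d,\gamma$ and $\lambda\le1/2$, let $\kappa=\infty$, and let $q\to0$. The entire CPDAG can be learned from $O(q^{-(d+1)})$ cells. A uniformly valid and powerful test of one CI relation with $d$ conditioning variables needs $\Omega(q^{-(d+2)})$ cells.

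The hardest testing instances violate strong faithfulness at *other* partial correlations. Dropout is thus a natural setting in which the proviso of [12] fails, already for trees.

## 4 Implementation

Algorithm 1 performs at most $p^{d+2}$ tests. Each is a first-order statement about real numbers whose size depends only on $d$, so it can be decided with a number of arithmetic operations depending only on $d$ [19]. The total is $O_d(np^{d+2})$ operations.

The middle rate is also attained by a closed-form test. For $K\ne\emptyset$, write $[\,\cdot\,]$ for padding with zeros, and form the classical decomposable estimate [20]
$$\Theta^\circ=[S_{U\setminus i}^{-1}]+[S_{U\setminus j}^{-1}]-[S_K^{-1}].$$
Put $\delta=\lambda^2/200$. The *leave-one-out test* accepts $K$ if $\Theta^\circ\succ0$ and the matrix $\Sigma^\circ=(\Theta^\circ)^{-1}$ satisfies
$$\varphi(\Sigma^\circ)\ge\lambda/3\qquad\text{and}\qquad\Delta(S_{U\setminus l};\Sigma^\circ_{U\setminus l})\le5\delta\quad\text{for all }l\in U.$$

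**Proposition 2.** Assume (A2), and suppose that $\Delta(S_T;\Sigma_T)\le\delta$ for all nonempty $T\subsetneq U$. If the test accepts, then $K$ d-separates $i$ and $j$. Conversely, if $K$ d-separates them and $\Sigma_{ij}\ne0$, then the test accepts.

The proof is in Appendix E. Pairs with $\Sigma_{ij}=0$ are removed earlier, at $K=\emptyset$. By Appendix B, the hypothesis on the $S_T$ holds for all tests at once, with probability $1-\gamma$, when $n\ge Cd\log(p/\gamma)/(\lambda^4q^{d+1})$.

The proof of Theorem 1(a) uses less than we assumed. It needs (A2) only for $|K|\le d$. In place of (A1), it needs only that each nonadjacent pair has a separator of size at most $d$, so polytrees of any in-degree enjoy the rate for $d=1$. It also allows any dropout pattern, independent of $Z$, that retains each set $T$ with probability at least $q^{|T|}$. By Jensen's inequality, this includes a random cell-specific retention probability with mean $q$.

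## 5 Discussion

We determined the exchange rate between cells and dropout in the anchored causal model. Pairwise information is enough when the genes are not too collinear. Beyond an explicit threshold, the cost stops growing with collinearity, and the exponent of $q$ rises to $d+1$ or $d+2$.

This escape from collinearity relies on retained values being exact. If standard Gaussian noise is added to each $Z_i$ before dropout, then for $d\ge2$ the lower bound becomes $c_d\kappa^2\log(p/\gamma)/(\lambda^2q^2)$; see the end of Appendix C.

Our results are theoretical and worst-case, and the constants in the two bounds do not match as functions of $d$. They do not cover dropout that depends on the expression level, which is studied in [4].

## Appendix A: Proofs of Lemmas 1–3

**Proof of Lemma 1.** (a) Let $\delta=\Delta(\Gamma;\Sigma)$, so that $\Gamma\succeq(1-\delta)\Sigma\succ0$. The Schur complement of $\Sigma_K$ in $\Sigma$ is diagonal, and we rescale $i$ and $j$ to make it the identity. The Schur complement of $\Gamma_K$ in $\Gamma$ then has eigenvalues $\theta_1,\theta_2\in[1-\delta,1+\delta]$. Its squared correlation is at most
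$$1-\frac{4\det}{\mathrm{tr}^2}=\left(\frac{\theta_1-\theta_2}{\theta_1+\theta_2}\right)^2\le\delta^2.$$

(b) Rescale $\Sigma$ to have unit diagonal. Each $2\times2$ principal submatrix has norm at most $2$, so each entry of $\Gamma-\Sigma$ is at most $2\delta$ in absolute value. Hence $\Delta(\Gamma;\Sigma)\le\kappa\|\Gamma-\Sigma\|_{\rm op}\le2|U|\kappa\delta$. ∎

For the other two lemmas, let $u_l$ be the $l$-th column of $\Sigma^{-1/2}$, normalized to unit length. Then
$$\langle u_x,u_y\rangle=-\rho_{xy\cdot U\setminus\{x,y\}}\qquad(x\neq y).$$
In particular $u_i\perp u_j$. Also, $\sqrt{1-\rho^2_{xl\cdot U\setminus\{x,l\}}}$ is the distance from $u_l$ to the line $\mathbb Ru_x$.

**Proof of Lemma 2.** Put $H=\Sigma^{-1/2}\Gamma\Sigma^{-1/2}-I$ and $P_l=I-u_lu_l^\top$. A vector $v$ has $v_l=0$ exactly when $\Sigma^{1/2}v\perp u_l$. The hypothesis therefore says that $\|P_lHP_l\|\le\delta$ for all $l$.

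Since $u_i\perp u_j$, the product $Q=P_iP_j$ is an orthogonal projection, and
$$H=H_0+h\,(u_iu_j^\top+u_ju_i^\top),\qquad H_0=P_iHP_i+P_jHP_j-QHQ,\qquad h=u_i^\top Hu_j.$$
Here $\|H_0\|\le3\delta$.

Choose $l$ attaining the maximum in $\varphi=\varphi(\Sigma)$, and put $y=P_lu_i$ and $y'=P_lu_j$. Multiplying the decomposition by $P_l$ on both sides gives
$$|h|\,\|y\|\,\|y'\|\le|h|\,\|yy'^\top+y'y^\top\|\le4\delta.$$
The smaller of $\|y\|$ and $\|y'\|$ equals $\varphi$. By Bessel's inequality $\|y\|^2+\|y'\|^2\ge1$, so the larger is at least $1/\sqrt2$. Thus $\|H\|\le3\delta+4\sqrt2\,\delta/\varphi\le9\delta/\varphi$. ∎

**Proof of Lemma 3.** The first claim follows from
$$1-\rho^2_{xl\cdot U\setminus\{x,l\}}=\frac{\mathrm{Var}(Z_x\mid Z_{U\setminus x})}{\mathrm{Var}(Z_x\mid Z_{U\setminus\{x,l\}})}\ge\frac{\mathrm{Var}(Z_x\mid Z_{U\setminus x})}{\mathrm{Var}(Z_x)}\ge\frac1\kappa.\tag{1}$$

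For the second, suppose that $\varphi<\lambda/2$. Then $U$ splits into sets $A\ni i$ and $B\ni j$ whose vectors are at distance less than $\lambda/2$ from $\mathbb Ru_i$ and $\mathbb Ru_j$, respectively. Take $x\in A$ and $y\in B$, and write $u_x=cu_i+w$ with $|c|\le1$ and $\|w\|<\lambda/2$. Since $u_i\perp u_j$, we have $|\langle u_i,u_y\rangle|<\lambda/2$. Hence $|\langle u_x,u_y\rangle|<\lambda$, and the hypothesis forces this inner product to vanish.

So $\Sigma^{-1}$ is block diagonal with respect to $A$ and $B$. The same is then true of $\Sigma$, which contradicts $\Sigma_{ij}\ne0$. ∎

## Appendix B: Proof of Theorem 1(a)

**Coverage.** Given the dropout patterns, $(N_T-1)S_T$ is Wishart with $N_T-1$ degrees of freedom. The singular values of a standard Gaussian $\nu\times m$ matrix, $\nu\geq m$, lie in $[\sqrt\nu-\sqrt m-x,\ \sqrt\nu+\sqrt m+x]$ with probability at least $1-2e^{-x^2/2}$ [21, Theorem II.13].

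Take $x=\sqrt{2\Lambda}$, and note that $|T|\le\Lambda$ and that there are at most $p^{d+2}$ sets $T$. With probability at least $1-\gamma/2$, every usable $T$ satisfies
$$\Delta(S_T;\Sigma_T)\le(1+\delta_T/3)^2-1\le\delta_T.$$
On this event $\Sigma_U\in\mathcal C_U$ for every $U$. Moreover, $\Delta(\Gamma_T;\Sigma_T)\le3\delta_T$ for all $\Gamma\in\mathcal C_U$ and all usable $T\subseteq U$.

**Counts.** Put $\bar\delta_m=54\sqrt{\Lambda/(nq^m)}$. One of the three terms of $\mathcal I$ is at least $\mathcal I/3$, and $\Lambda=O(d\log(p/\gamma))$. For large $C$, one of the following therefore holds:

1. $m=d+2$ and $\bar\delta_m<\lambda$;
2. $m=d+1$ and $18\bar\delta_m<\lambda^2$;
3. $m=2$, and either $d\ge2$ and $2(d+2)\kappa\bar\delta_m<\lambda$, or $d=1$ and $9\sqrt\kappa\,\bar\delta_m<\lambda$.

Fix this $m$. In each case $\bar\delta_m<\lambda\le1$, so $nq^m\ge8\Lambda$. By the Chernoff bound, with probability at least $1-\gamma/4$ we have $N_T\ge nq^m/2$ for all $|T|\le m$. All these sets are then usable, and
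$$\Delta(\Gamma_T;\Sigma_T)\le\bar\delta_m\qquad\text{for all }\Gamma\in\mathcal C_U\text{ and }T\subseteq U\text{ with }|T|\le m.$$
We work on the intersection of the two events.

**Accepted sets are separators.** If $K$ is accepted, then $|\rho_{ij\cdot K}|<\lambda$, because $\Sigma_U\in\mathcal C_U$. By (A2), $K$ d-separates $i$ and $j$.

**Every nonadjacent pair has an accepted set.** If $\Sigma_{ij}=0$, then $K=\emptyset$ is accepted by Lemma 1(a). Otherwise, the parents of $i$ or the parents of $j$ form a separator $K$ with $1\le|K|\le d$. Every $\Gamma\in\mathcal C_U$ then has $\Delta(\Gamma;\Sigma_U)<\lambda$:

- In case 1 this is immediate.
- In case 2 it follows from Lemma 2 and $\varphi\ge\lambda/2$.
- In case 3 it follows from Lemma 1(b) if $d\ge2$, and from Lemma 2 and $\varphi\ge\kappa^{-1/2}$ if $d=1$.

By Lemma 1(a), $K$ passes the test.

The skeleton is therefore correct, and every recorded set is a d-separator. The orientation rules then return the CPDAG [5, 18]. ∎

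## Appendix C: Proof of Theorem 1(b)

The classes increase with $\kappa$, and $\mathcal I$ is continuous at $\kappa=\infty$, so we may assume that $\kappa<\infty$. All models below have mean zero, and constants depend only on $d$.

### C.1 Reduction to two small models

Suppose that $P^0,P^1\in\mathcal M(d+2,d,\lambda,\kappa)$ have different skeletons. The Kullback–Leibler divergence between their laws after dropout is
$$D=\sum_Tq^{|T|}(1-q)^{d+2-|T|}D_T,\qquad D_T=\mathrm{KL}(P^1_T\,\|\,P^0_T).\tag{2}$$

Take $M=\lfloor p/(d+2)\rfloor$ independent blocks, and leave the remaining nodes isolated. In model $0$, every block follows $P^0$. In model $r\in[M]$, block $r$ follows $P^1$ instead. All these models lie in $\mathcal M(p,d,\lambda,\kappa)$.

Suppose that an estimator errs with probability at most $\gamma$ on each of them. For some $r\geq1$, it outputs the CPDAG of model $r$ with probability at most $\gamma/M$ under model $0$. Under model $r$ it does so with probability at least $3/4$. By data processing,
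$$nD\ge\tfrac34\log(M/\gamma)-\log2\ge\tfrac14\log(M/\gamma).\tag{3}$$
Since $M/\gamma\ge4$ and $p\le2(d+2)M$, the right side is at least $c_d\log(p/\gamma)$. It remains to find a pair with $D=O(\mathcal I)$.

We use the following bound. Suppose that two covariance matrices differ only in the entries $(i,j)$ and $(j,i)$, by $\theta$, and that $\Delta(\Sigma^1;\Sigma^0)\le1/2$. Put $\Theta=(\Sigma^0)^{-1}$. Since $x-\log(1+x)\le x^2$ for $|x|\le1/2$,
$$\mathrm{KL}\le\tfrac12\big\|\Theta^{1/2}(\Sigma^1-\Sigma^0)\Theta^{1/2}\big\|_F^2=\theta^2(\Theta_{ii}\Theta_{jj}+\Theta_{ij}^2)\le2\theta^2\Theta_{ii}\Theta_{jj}.\tag{4}$$

### C.2 The case $d=1$

Let $\lambda\le1/4$ and $\kappa\ge12$. Put $\varepsilon^2=\max(3/\kappa,4\lambda^2)\le1/4$, $r=\sqrt{1-\varepsilon^2}$ and $b=\lambda/\varepsilon\le1/2$. Under $P^0$, let
$$Z_i=rZ_k+\varepsilon e_i,\qquad Z_j=bZ_k+\sqrt{1-b^2}\,e_j,$$
with $Z_k,e_i,e_j$ independent and standard normal. Define $P^1$ by exchanging $i$ and $k$.

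The nonzero correlations and partial correlations are
$$r,\qquad b,\qquad rb,\qquad\frac{b\varepsilon}{\sqrt{1-r^2b^2}},\qquad\frac{r\sqrt{1-b^2}}{\sqrt{1-r^2b^2}},$$
and all are at least $\lambda$. The precision matrix has trace at most $3/\varepsilon^2\le\kappa$, so (A3) holds.

For the triple, $D_T=b^2(1-r)/(1-b^2)\le4\lambda^2/3$. For each pair containing $j$, the two correlations differ by at most $\lambda\varepsilon$, so (4) gives $D_T\le8\lambda^2\varepsilon^2$. The other marginals agree. Hence $D=O(\lambda^2(q^3+q^2\varepsilon^2))=O(\mathcal I)$.

### C.3 The construction for $d\ge2$

Let $L=\{1,\dots,d-1\}$, $K=\{0\}\cup L$ and $U=K\cup\{i,j\}$. Put $A=\{i,0\}$ and $B=L\cup\{j\}$. Let $Z_K\sim\mathcal N(0,\Omega^{-1})$, and define
$$f=\sum_{l\in L}lZ_l,\qquad g=\sum_{l\in L}Z_l.$$
Any $d-1$ of the linear forms $Z_1,\dots,Z_{d-1},f,g$ are linearly independent.

Fix $\Omega\succ0$ so that, within every linearly independent tuple drawn from $Z_0,\dots,Z_{d-1},f,g$, each pair has nonzero partial correlation given the rest of the tuple. This is possible because the covariance of such a tuple ranges over all positive definite matrices as $\Omega$ varies. Each of the finitely many conditions therefore excludes only the zero set of a nonzero polynomial.

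For parameters $\alpha,\varepsilon,s>0$, put
$$Z_i=Z_0+\alpha f+\varepsilon e_i,\qquad Z_j=g+\beta Z_0+\varepsilon e_j,\qquad\beta=\frac{s-\alpha-\varepsilon^2(1-s^2)\Omega_{01}}{1-s\alpha}.$$
Here $(e_i,e_j)$ is a standard normal pair with correlation $t$, independent of $Z_K$. Let $P^0$ have $t=0$ and let $P^1$ have $t=s$. Their covariances differ only in the $(i,j)$ entry, by $s\varepsilon^2$, and $\Delta(\Sigma^1;\Sigma^0)=s$.

All limits below are taken as $(\alpha,\varepsilon/\alpha,s/\alpha)\to0$, and hold for both values of $t$. Note that $\beta=-\alpha(1+o(1))$. We write $\Theta^{(T)}$ for the precision matrix of $Z_T$.

**The full set.** Define vectors $a,b$ by $a^\top Z=Z_i-Z_0-\alpha f$ and $b^\top Z=Z_j-g-\beta Z_0$. Then
$$\Psi:=\varepsilon^2(1-t^2)\Theta^{(U)}=aa^\top+bb^\top-t(ab^\top+ba^\top)+\varepsilon^2(1-t^2)[\Omega].$$
The entries of $\Psi$ within $A$ and within $B$, including the diagonal, tend to $\pm1$. The remaining entries are, for $l\in L$,
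$$\Psi_{ij}=-t,\qquad\Psi_{il}=t-\alpha l,\qquad\Psi_{0j}=t-\beta,$$
$$\Psi_{0l}=\alpha l+\beta-t(1+\alpha\beta l)+\varepsilon^2(1-t^2)\Omega_{0l}.$$

Apart from $\Psi_{ij}$ and $\Psi_{01}$, these all have exact order $\alpha$. By the choice of $\beta$:

- under $P^1$, $\Psi_{01}=0$ and $\Psi_{ij}=-s$;
- under $P^0$, $\Psi_{ij}=0$ and $\Psi_{01}=s(1+\alpha\beta+\varepsilon^2s\Omega_{01})$.

So in each model exactly one partial correlation given all other variables vanishes, and the others are eventually at least $s/2$ in absolute value.

**Proper subsets.** We show that for $T\subsetneq U$, each pair in $T$ has partial correlation, given the rest of $T$, bounded away from zero. We also bound $\Theta^{(T)}_{ii}\Theta^{(T)}_{jj}$ when $i,j\in T$.

*(i) $T$ contains neither $A$ nor $B$.* Since $Z_i\to Z_0$ and $Z_j\to g$, the vector $Z_T$ converges to a linearly independent tuple. Its partial correlations have nonzero limits, and $\Theta^{(T)}=O(1)$.

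*(ii) $T\supseteq A$ and $|T|\le d$.* Replace $Z_i$ by $W=(Z_i-Z_0)/\alpha$, which converges to $f$. Since $|T\cap B|\le d-2$, the new tuple has a linearly independent limit. Let $\tilde\Theta$ be its precision matrix. For $x,y\in T\cap B$,
$$\Theta^{(T)}_{ii},\ \Theta^{(T)}_{00},\ -\Theta^{(T)}_{i0}=\alpha^{-2}(\tilde\Theta_{WW}+o(1)),$$
$$\Theta^{(T)}_{ix},\ -\Theta^{(T)}_{0x}=\alpha^{-1}(\tilde\Theta_{Wx}+o(1)),\qquad\Theta^{(T)}_{xy}=\tilde\Theta_{xy}.$$
All partial correlations again have nonzero limits. If $j\in T$, then $|T|\ge3$ and $\Theta^{(T)}_{ii}\Theta^{(T)}_{jj}=O(\alpha^{-2})$.

*(iii) $T=B$ or $|T|=d+1$.* In each case the table gives a node $y\in T$ and a vector $c$ supported on $T$, with $c_y=1$ and $\mathrm{Var}(c^\top Z)=O(\omega^2)$.

| $T$ | $y$ | $c$ | $\omega$ |
|---|---|---|---|
| $B$ | $j$ | $b$ restricted to $B$ | $\alpha$ |
| $U\setminus j$ | $i$ | $a$ | $\varepsilon$ |
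| $U\setminus i$ | $j$ | $b$ | $\varepsilon$ |
| $U\setminus l$, for $l\in L$ | $i$ | $a-\alpha l\,b$ | $\varepsilon$ |
| $U\setminus0$ | $j$ | $b-\beta a$ | $\varepsilon$ |

In every row, $T\setminus y$ is of type (i), and $\min_{x\in T}|c_x|/\omega\to\infty$. Regressing $Z_y$ on $Z_{T\setminus y}$ gives
$$\Theta^{(T)}=[\Theta^{(T\setminus y)}]+\tilde c\tilde c^\top/v,\qquad\tilde c=c+O(\omega),\qquad v=O(\omega^2),$$
where $v$ is the residual variance. The first term is bounded and $\tilde c_x^2/v\to\infty$ for every $x\in T$. Hence all partial correlations tend to $\pm1$.

Only the last two rows have $i,j\in T$. There $v\ge\mathrm{Var}(Z_y\mid Z_{U\setminus y})=\varepsilon^2(1-t^2)$. One of $\tilde c_i,\tilde c_j$ equals $1$, and the other is $O(\alpha)$. Thus $\Theta^{(T)}_{ii}\Theta^{(T)}_{jj}=O(\alpha^2\varepsilon^{-4})$.

### C.4 Choice of parameters

By Section C.3, there is $\eta\in(0,1/2)$, depending only on $d$, such that the following hold whenever $\alpha\le\eta$ and $\varepsilon,s\le\eta\alpha$.

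- In $P^0$, all partial correlations are at least $s/2$ in absolute value, except that $\rho_{ij\cdot K}=0$. Take a complete DAG on $K$, and give $i$ and $j$ the parent set $K$. Then $P^0$ is Markov and $(s/2)$-strongly faithful to this DAG, which has in-degree $d$.
- The same holds for $P^1$, with the pair $\{0,1\}$ in place of $\{i,j\}$. The two skeletons differ.
- The variances are bounded and $\Theta^{(U)}=O(\varepsilon^{-2})$. So both correlation matrices have smallest eigenvalue at least $\varepsilon^2/C_0$, for a constant $C_0$.
- We have $D_T=0$ unless $i,j\in T$. By (2), (4) and the bounds above,
$$D=O\!\left(s^2\left(q^2\varepsilon^4+\frac{q^3\varepsilon^4}{\alpha^2}+\alpha^2q^{d+1}+q^{d+2}\right)\right).$$

Now choose
$$s=2\lambda,\qquad\varepsilon^2=C_0/\kappa,\qquad\alpha=\max\left(\eta\sqrt q,\ \varepsilon/\eta,\ s/\eta\right).$$
These values are admissible when $\lambda\le\eta^2/2$ and $\kappa\ge C_0\eta^{-4}$, and both models then lie in $\mathcal M(d+2,d,\lambda,\kappa)$.

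The second term in $D$ is at most $\eta^{-2}q^2\varepsilon^4$. The third is $O((q+\lambda^2+\varepsilon^2)q^{d+1})$. Finally, since $d\ge2$,
$$2\varepsilon^2q^{d+1}\le q^2\varepsilon^4+q^{2d}\le q^2\varepsilon^4+q^{d+2}.$$
Hence $D=O(\mathcal I)$, and (3) completes the proof. ∎

If standard Gaussian noise is added before dropout, every precision matrix in (4) is at most $I$. The same pair of models then has $D=O(s^2\varepsilon^4q^2)$, which gives the bound stated in Section 5.

## Appendix D: Proofs of Proposition 1 and Theorem 2

**Proof of Proposition 1.** Let $a^\top Z$ and $b^\top Z$ be the residuals of $Z_i$ and $Z_j$ given $Z_K$, with standard deviations $\omega_i$ and $\omega_j$. At $\rho_{ij\cdot K}=0$, the differential of the partial correlation is $a^\top(d\Sigma)b/(\omega_i\omega_j)$.

Put $\zeta_x=\xi_x/q-1$. The estimator of [1] averages $(1+\zeta_x)(1+\zeta_y)Z_xZ_y$ for $x\neq y$, and $(1+\zeta_x)Z_x^2$ on the diagonal. At $\mu=0$, the estimated means contribute nothing to first order.

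Expand the influence function in products of the independent centered variables $\zeta_x$. The term containing $\zeta_i\zeta_j$ is $\zeta_i\zeta_jZ_iZ_j/(\omega_i\omega_j)$, and it is orthogonal to all the others. Its variance is at least the stated bound, because $\mathbb E\zeta_x^2=(1-q)/q$ and $\mathbb E[Z_i^2Z_j^2]\ge\Sigma_{ii}\Sigma_{jj}$. ∎

**Proof of Theorem 2.** Let $Z_K$ be standard normal, and put
$$Z_i=\sum_{x\in K}Z_x+\varepsilon e_i,\qquad Z_j=e_j,$$
where $(e_i,e_j)$ is a standard normal pair with correlation $t$, independent of $Z_K$. Then $\rho_{ij\cdot K}=t$, and only $\Sigma_{ij}=t\varepsilon$ depends on $t$. At $t=0$, for $T\ni i,j$,
$$\Theta^{(T)}_{ij}=0,\qquad\Theta^{(T)}_{jj}=1,\qquad\Theta^{(T)}_{ii}=(\varepsilon^2+|K\setminus T|)^{-1}.$$
The Fisher information of one cell at $t=0$ is therefore
$$J(\varepsilon)=q^2\,\mathbb E\frac{\varepsilon^2}{\varepsilon^2+\mathrm{Bin}(k,1-q)},$$
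which tends to $q^{k+2}$ as $\varepsilon\to0$.

For (a), the equality in (4) bounds the divergence of $t=\lambda$ from $t=0$ by $\lambda^2J(\varepsilon)$. Apply (3) with $M=1$ and $\gamma=1/4$, and let $\varepsilon\to0$.

For (b), the submodel is differentiable in quadratic mean. By the convolution theorem [22, Theorem 8.8], a regular estimator has asymptotic variance at least the inverse Fisher information. So $\tilde\tau(0)\ge1/J(\varepsilon)$ for every $\varepsilon$. Test-wise deletion applies the usual estimator to a fraction $q^{k+2}$ of the cells, and has asymptotic variance $(1-\rho^2)^2q^{-(k+2)}$. ∎

## Appendix E: Proof of Proposition 2

Write $\Sigma$ for $\Sigma_U$. Since $\Theta^\circ_{ij}=0$, we have $\rho_{ij\cdot K}(\Sigma^\circ)=0$ whenever $\Theta^\circ\succ0$.

Suppose that the test accepts. Then $\Delta(\Sigma_{U\setminus l};\Sigma^\circ_{U\setminus l})\le7\delta$ for all $l$. Lemma 2, with $\Sigma^\circ$ as the reference matrix, gives $\Delta(\Sigma;\Sigma^\circ)\le189\delta/\lambda<\lambda$. By Lemma 1(a), $|\rho_{ij\cdot K}(\Sigma)|<\lambda$, so $K$ is a separator by (A2).

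Conversely, suppose that $\rho_{ij\cdot K}(\Sigma)=0$ and $\Sigma_{ij}\ne0$. The density factorizes over $U\setminus i$ and $U\setminus j$, so
$$\Sigma^{-1}=[\Sigma_{U\setminus i}^{-1}]+[\Sigma_{U\setminus j}^{-1}]-[\Sigma_K^{-1}].$$
Each bracketed matrix is at most $\Sigma^{-1}$, and is estimated with relative error at most $\delta/(1-\delta)$. Hence $\Delta(\Theta^\circ;\Sigma^{-1})\le\delta':=3\delta/(1-\delta)$. This gives $\Theta^\circ\succ0$ and $\Delta(\Sigma;\Sigma^\circ)\le\delta'$. It follows that
$$\Delta(S_{U\setminus l};\Sigma^\circ_{U\setminus l})\le\delta+\delta'+\delta\delta'\le5\delta.$$

By (1), $\varphi^2$ is a maximum of minima of ratios of conditional variances. Lemma 3 therefore gives
$$\varphi(\Sigma^\circ)^2\ge\frac{1-\delta'}{1+\delta'}\cdot\frac{\lambda^2}{4}\ge\frac{\lambda^2}{9},$$
and the test accepts. ∎
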